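# Order-Optimal Robust Agreement from Relative Measurements for Linear Multi-Agent Systems with Input Constraints and Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how closely neighboring agents can be held together under input constraints, persistent disturbances, bounded estimation errors and bounded time-varying delays. The agents are identical stabilizable discrete-time linear systems on a fixed connected undirected graph of known diameter $D$. They sense only relative states, share a clock, and may exchange messages of any size. Suppose that the agent matrix has spectral radius one, that its largest Jordan block on the unit circle has size $m$, and that the disturbance bound is positive and below a graph-independent threshold. Then, on every such graph, the smallest ultimate neighbor disagreement that a deterministic protocol can guarantee has order $\log(D+1)$ if $m=1$ and $D^{m-1}$ if $m\ge2$. An explicit nonlinear protocol attains this order from every initial state. Every linear protocol that respects the input constraints loses a positive power of $D$. If the spectral radius exceeds one and $D$ is large, no protocol keeps the disagreement bounded, even from exact consensus.

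## I. Introduction

In vehicle platoons, satellite formations and clock networks, safety depends mainly on the disagreement between neighbors. Wei, Liu and Shi [1] adopt this objective for general linear multi-agent systems (MAS) with input constraints and varying delays. They convert delayed information into neighbor estimates with bounded errors and seek *robust agreement*: neighbors should eventually stay within some distance $\gamma$. They also mention additive disturbances as an extension.

This raises a question that the analysis of one protocol cannot answer. What is the smallest $\gamma$ that *any* protocol can guarantee, and how does it depend on the agents and the network? This paper answers the question for disturbed agents that sense only relative states.

### A. Related work

Global consensus with bounded inputs is studied for undisturbed agents in [2], [3]. Recent work gives local robustness guarantees under saturation [4], and adaptive protocols with size-independent accuracy but no hard input bound [5]. Limits of linear relative feedback in large networks are established in [6], [7].

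Two lines of work are closest to this paper. The first is *gradient clock synchronization*, introduced by Fan and Lynch [8], which concerns single integrators with bounded rates. Lenzen, Locher and Wattenhofer [9] proved that the optimal neighbor skew has order $\log D$; see also [10]–[12]. The second is the theorem of Farnam and Sarlette [13]: in a chain of $N$ double integrators, identical controllers with relative sensing incur spacing errors of order at least $N$, even if they are nonlinear and communicate locally. We know of no matching upper bound for higher-order agents whose inputs are bounded independently of the network.

**Table I. Results on neighbor disagreement.**

| Work | Agents | Graphs | Input bound | Result |
|---|---|---|---|---|
| [1] | General linear | Undirected | Yes | Bound for one protocol |
| [9] | Single integrators | Undirected | Yes | Optimal order |
| [13] | Double integrators | Chains | No | Lower bound, identical controllers |
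| **This paper** | General linear | Undirected | Yes | Optimal order, small disturbances |

### B. Contribution

In the setting of the abstract, the contribution is threefold.

1. **An order-optimal constrained protocol.** For spectral radius one and small disturbances, one protocol achieves neighbor disagreement $O(\log(D+1))$ or $O(D^{m-1})$ and global disagreement $O(D^m)$ (Theorem 1). For integrator chains, "small" means only that the disturbance bound is below the input bound.
2. **Matching limits on every graph.** No deterministic protocol improves either order. Exponentially unstable agents cannot be held together on any graph of large diameter (Theorem 2).
3. **Necessity of nonlinear control.** For spectral radius one, linear protocols that respect the input constraints incur disagreement of order at least $D^{m-1+\theta}$ for some $\theta>0$. This includes heterogeneous, time-varying protocols with unlimited memory (Theorem 3).

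The switching rule (9) and Lemma 3 are discrete-time versions of the algorithm and analysis in [9], [10], [12]. The proof of Theorem 2 uses the finite propagation argument of [13] and the nested-segment argument of [8], [9], [11]. The main new construction is the multiscale compensator of Section IV-C.

Sections II and III give the model, Section IV the protocol, and Section V the proofs. Section VI contains examples and Section VII concludes.

### C. Notations

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and the spectral radius by $\rho(\cdot)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $(A,B)$ and on the bounds for inputs, disturbances, estimation errors and delays. They never depend on the graph or the initial state. We write $f\asymp g$ for $cg\le f\le Cg$.

## II. Preliminaries

### A. Communication graph

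Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph with neighbor sets $\mathcal N_i$, hop distances $d_{ij}$ and diameter $D\ge1$. For $f\in\mathbb R^{\mathcal V}$, put
$$
\operatorname{osc}f=\max_i f_i-\min_i f_i,\qquad \operatorname{Lip}f=\max_{(i,j)\in\mathcal E}|f_i-f_j|.
$$

### B. Problem formulation

Agent $i$ obeys
$$
x_i(t+1)=Ax_i(t)+Bu_i(t)+e_i(t),\qquad u_i(t)\in\mathcal U_i,\quad \|e_i(t)\|\le\varepsilon, \tag{1}
$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^{n_u}$ and $\varepsilon>0$. Its only sensor data are the relative estimates
$$
y_{ij}(t)=x_j(t)-x_i(t)+w_{ij}(t),\qquad \|w_{ij}(t)\|\le\eta,\quad j\in\mathcal N_i, \tag{2}
$$
where $\eta\ge0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. Each $\mathcal U_i$ contains the ball of radius $\underline u>0$ about the origin and lies in the ball of radius $\bar u$.

When $\rho(A)=1$, let $m$ be the largest size of a Jordan block of $A$ with an eigenvalue of modulus one. Then there are constants $0<c_A\le1\le C_A$ such that
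$$
c_A(k+1)^{m-1}\le\|A^k\|\le C_A(k+1)^{m-1},\qquad k\ge0. \tag{3}
$$
Put $\varphi_1(D)=\log(D+1)$ and $\varphi_m(D)=D^{m-1}$ for $m\ge2$. The neighbor and global disagreements are
$$
\gamma(t)=\max_{(i,j)\in\mathcal E}\|x_i(t)-x_j(t)\|,\qquad \Gamma(t)=\max_{i,j}\|x_i(t)-x_j(t)\|\le D\gamma(t).
$$

**Remark 1.** Model (2) covers the prediction mechanism of [1]. Multiplying a relative measurement of known bounded age $\tau$ by $A^\tau$ gives an estimate with bounded error, because inputs and disturbances are bounded. Unlike in [1], agents here have no access to their absolute states. With such access they could identify their own disturbances, and our lower bounds would not apply.

## III. Delayed communication among the agents

**Assumption 2.** The agents share the time index and know $D$ and the model parameters. At each step they may send arbitrary data to their neighbors. Each message arrives after at least $1$ and at most $\bar\tau$ steps. Delays may differ from message to message.

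Assumptions 1 and 2 hold throughout.

**Definition 1.** A *protocol* assigns to each agent a deterministic rule that computes its input and messages from all data received so far. The rules may depend on the agent, the time and the whole graph. An *execution* is specified by the initial state, disturbances, estimation errors and delays. The *optimal agreement radius* is
$$
\gamma^*(\mathcal G)=\inf_{\text{protocols}}\ \sup_{\text{executions}}\ \limsup_{t\to\infty}\gamma(t),
$$
where the infimum is over protocols that satisfy the input constraints.

All our lower bounds rest on the following fact: a disturbance common to a whole ball is invisible at its center for a time.

**Lemma 1.** *Consider two executions of a protocol with exact estimates, unit delays, the same initial state and the same disturbances before time $t_0$. Suppose that, at each $t\ge t_0$, the difference $e_j(t)-e_j'(t)$ is the same for all $j$ with $d_{aj}\le R$. Then $u_a(t)=u_a'(t)$ for $t\le t_0+R$.*

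*Proof.* We show by induction on $k\le R$ that each agent $i$ with $d_{ai}\le R-k$ receives the same data through time $t_0+k$. This is clear for $k=0$.

For $k\ge1$, agent $i$ and its neighbors lie within distance $R-k+1\le R$ of $a$. By induction, their inputs and messages agree through time $t_0+k-1$. Their states at time $t_0+k$ therefore differ between the executions by one common vector. Hence the estimates and messages that $i$ receives at that time agree. ∎

## IV. Multiscale robust agreement protocol

In this section $\rho(A)=1$.

### A. Reduction to integrator chains

A *chain of length $p$* is the system
$$
\begin{aligned}
q_i^{(r)}(k+1)&=q_i^{(r)}(k)+q_i^{(r+1)}(k)+e_i^{(r)}(k),\qquad 1\le r<p,\\
q_i^{(p)}(k+1)&=q_i^{(p)}(k)+v_i(k)+e_i^{(p)}(k),
\end{aligned}\tag{4}
$$
with $|v_i|\le\mu$ and $|e_i^{(r)}|\le\varepsilon_1$. Each neighbor difference $q_j^{(r)}-q_i^{(r)}$ is estimated with error at most $\eta_1$, and messages take at most $\bar\tau$ steps.

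**Lemma 2.** *There are $\mu,C_0>0$, depending only on $(A,B,\underline u)$, such that the unit-circle part of (1), sampled every $n$ steps and written in suitable coordinates $q_i$, splits into chains (4). Their lengths are at most $m$, and $\varepsilon_1=C_0\varepsilon$, $\eta_1=C_0\eta$. All commands $|v_i|\le\mu$ are simultaneously realizable by inputs in $\mathcal U_i$. For some $\beta\in(0,1)$, all $i,j$ and $nk\le t<n(k+1)$,*
$$
\|x_i(t)-x_j(t)\|\le C\big(1+\|q_i(k)-q_j(k)\|+\beta^t\|x_i(0)-x_j(0)\|\big). \tag{5}
$$
*If $\gamma(0)\le\eta$, then $\operatorname{Lip}q^{(r)}(0)\le\eta_1$ for every coordinate.*

*Proof.* Choose coordinates with $A=\operatorname{diag}(A_c,A_s)$, where $A_s$ is Schur and the spectrum of $A_c$ lies on the unit circle. The pair $(A_c,B_c)$ is controllable.

Write $A_c=\Omega J=J\Omega$ with $\Omega$ real semisimple and $J$ real unipotent. All integer powers of $\Omega$ are uniformly bounded. The matrix $J^n$ has the same Jordan block sizes as $A_c$, and we choose the real basis in which it is in Jordan form. For $q_i(k)=\Omega^{-nk}x_i^c(nk)$,
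$$
q_i(k+1)=J^nq_i(k)+\Omega^{-n(k+1)}\sum_{a=0}^{n-1}A_c^{n-1-a}\big(B_cu_i(nk+a)+e_i^c(nk+a)\big).
$$
By controllability, the input term can be made equal to any vector in a fixed small cube $[-\mu,\mu]^{\dim A_c}$ using inputs of norm at most $\underline u$. Using only the last coordinate of each block gives (4).

The bounds $C_0\varepsilon$ and $C_0\eta$, and the last assertion, follow from the boundedness of the coordinate changes. Finally, (5) holds because inputs and disturbances are bounded and $A_s$ is Schur. ∎

It suffices to control one chain with $\varepsilon_1<\mu$.

### B. The base protocol

For $T\ge1$, introduce low-gain coordinates in the spirit of [14]:
$$
z^{(r)}=\sum_{a=1}^r\binom{r-1}{a-1}T^{a-p}q^{(a)},\qquad 1\le r\le p. \tag{6}
$$
The map from $(T^{a-p}q^{(a)})_a$ to $z$ is lower triangular, invertible and independent of $T$. Pascal's identity gives
$$
\begin{aligned}
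z_i^{(r)}(k+1)&=(1-T^{-1})z_i^{(r)}(k)+T^{-1}\big(z_i^{(r+1)}(k)+f_i^{(r)}(k)\big),\quad r<p,\\
z_i^{(p)}(k+1)&=z_i^{(p)}(k)+v_i(k)+e_i^{(p)}(k)+T^{-1}\big(\ell(z_i(k))+f_i^{(p)}(k)\big).
\end{aligned}\tag{7}
$$
Here $f^{(r)}=\sum_{a\le\min(r,p-1)}\binom{r-1}{a-1}T^{a-p+1}e^{(a)}$, so $|f_i^{(r)}|\le2^p\mu$. The expression $\ell(z)=\sum_{a=2}^p\binom{p-1}{a-2}T^{a-p}q^{(a)}$ is a linear form in $z$ whose coefficients depend only on $p$. Let $c_p$ be the sum of their absolute values.

Fix the parameters
$$
F=2\mu,\quad \delta=\mu+\varepsilon_1,\quad \nu=\mu-\varepsilon_1,\quad \sigma=\delta/F<1,\quad \kappa=2^{p+1}\eta_1+5F. \tag{8}
$$
The controlled variable is $s_i=z_i^{(p)}-h_i$, where the compensator $h_i$ is defined below. Agent $i$ will know $h_i$ and its neighbors' values $h_j$ exactly. It can therefore form estimates $\hat s_{ij}$ of $s_j-s_i$ with error at most $2^{p-1}\eta_1$.

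The agent is *fast*, with $v_i=\mu$, if some integer $l\ge1$ satisfies
$$
\max_{j\in\mathcal N_i}\hat s_{ij}>(2l-\tfrac12)\kappa\quad\text{and}\quad \max_{j\in\mathcal N_i}(-\hat s_{ij})<(2l+\tfrac12)\kappa. \tag{9}
$$
Otherwise it is *slow*, with $v_i=-\mu$. The input constraint thus always holds.

### C. Design of the compensator

With $h\equiv0$ and $T\asymp D$, the analysis below gives only $\operatorname{Lip}q^{(1)}=O(D^{p-1}\log(D+1))$. To remove the logarithm, we split $s$ into a part with bounded neighbor differences and pieces of geometrically decreasing amplitude. The time average of each piece is then cancelled on a time scale matched to its amplitude. The splitting uses Lipschitz envelopes [15], in the manner of real interpolation.

For $p=1$, set $h\equiv0$. For every $p$, define
$$
H=\lceil4\kappa D/\nu\rceil,\qquad G_0=2\kappa D+\delta H,\qquad L=1+\lceil\log_{1/\sigma}D\rceil .
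$$
Fix an integer $K\ge\max\{\bar\tau,16\kappa/\nu\}$, independent of the graph. For $1\le l\le L$, set
$$
G_l=3\sigma^{l-1}G_0+\frac{\delta}{1-\sigma},\qquad R_l=\lceil G_l/\kappa\rceil,\qquad T_l=Kl^2R_l .
$$
Since $R_l\le C(\sigma^{l-1}D+1)$ and $L^4\le CD$,
$$
G_{l+1}=\sigma G_l+\delta,\qquad G_L\le C,\qquad \sum_lR_l\le\sum_l lT_l\le CD. \tag{10}
$$

Now let $p\ge2$. At time $k$ and level $l$, give the directed edge $(a,b)$ the weight $\hat s_{ab}(k)-(2l+1)\kappa$. Let $E_i^l(k)$ be the largest total weight of a walk that starts at $i$ and has at most $R_l$ edges, truncated above at $\kappa R_l$. The empty walk is allowed, so $0\le E_i^l\le\kappa R_l$.

Put $E^{L+1}=0$ and $P^l=E^l-E^{l+1}$, with $P^l(k)=0$ for $k<0$. The compensator is
$$
h_i(k)=\sum_{l=1}^L\frac1{T_l}\sum_{a=T_l+1}^{2T_l}P_i^l(k-a). \tag{11}
$$

The agents forward all estimates $\hat s_{ab}$ with time stamps. For $j\in\mathcal N_i\cup\{i\}$, the $l$-th term of $h_j(k)$ uses estimates made within distance $R_l$ of $i$ and more than $T_l\ge\bar\tau R_l$ steps earlier. Hence agent $i$ can compute $h_j(k)$ exactly, whatever the delays.

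Since $R_l$ is nonincreasing, $|P_i^l|\le\kappa R_l$. In every execution, therefore,
$$
h(0)=0,\qquad |h_i(k)|\le\kappa\sum_lR_l,\qquad |h_i(k+1)-h_i(k)|\le\sum_l\frac{2\kappa}{Kl^2}\le\frac\nu4. \tag{12}
$$

A *stage with parameter $T$* runs (6), (9) and (11), with time counted from the start of the stage. Write $Z=\max_r\operatorname{osc}z^{(r)}$. Replacing $T$ by $T/2$ multiplies $Z$ by at most a constant $C_3\ge1$ that depends only on $p$. With $C_1,C_2$ and $k_*(T,D)$ from Lemma 4 below, put
$$
W_*=\max\{\kappa,C_1C_3\}D,\qquad T_*=C_2W_*\asymp D .
$$

**Algorithm 1** (run for each chain).

1. At $k=0$, start a stage with parameter $T_*$. In parallel, flood the largest absolute value $Y$ among all initial estimates of the coordinates in (4). Every agent knows $Y$ at time $k_0=\bar\tau D$.
2. If $Y\le2\eta_1$, continue this stage forever.
3. Otherwise, use $Y$, (4) and the bounds on inputs and errors to compute a common number $W_0\ge W_*$ with $W_0\ge2^{p-1}\max_r\operatorname{osc}q^{(r)}(k_0)$. Let $N\ge0$ be the least integer with $2^NT_*\ge C_2W_0$.
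4. From time $k_0$, run stages with $T=2^NT_*,\dots,2T_*$, each for $k_*(T,D)$ steps. Then run a new stage with parameter $T_*$ forever.

## V. Theoretical analysis

### A. Invariance results

Within a stage, $s_i(k+1)=s_i(k)+v_i(k)+\omega_i(k)$, where
$$
\omega_i(k)=e_i^{(p)}(k)+T^{-1}\big(\ell(z_i(k))+f_i^{(p)}(k)\big)-h_i(k+1)+h_i(k). \tag{13}
$$
We first assume a bound on this drift and then show that the bound persists.

**Lemma 3.** *Suppose that $\operatorname{osc}\omega(k)\le\delta$ for all $k$.*

*(a) One has $\operatorname{osc}s(k)\le\operatorname{osc}s(0)+2G_0$. This uses the hypothesis only before time $k$.*

*(b) There is a time $k_1$, determined by $D$, the parameters and any upper bound on $\operatorname{osc}s(0)$, such that for $k\ge k_1$ one has $\operatorname{osc}s(k)\le G_1$ and*
$$
s_j(k)-s_i(k)\le(2l-1)\kappa d_{ij}+G_l\qquad(i,j\in\mathcal V,\ 1\le l\le L). \tag{14}
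$$
*If $\operatorname{Lip}s(0)\le\kappa$, one may take $k_1=0$.*

*Proof.* Subtract from all $s_i$ a common sequence with increments $-\mu+\min_j\omega_j(k)$. Slow agents then advance by an amount in $[0,\delta]$, and fast agents by an amount in $[F,F+\delta]$.

An edge difference changes by less than $2F$ per step. By (8), $\hat s_{ij}(k)$ therefore differs from $(s_j-s_i)(k+1)$ by less than $\kappa/2$. Let $\alpha_i^\pm=\max_{j\in\mathcal N_i}\pm(s_j-s_i)(k+1)$. Rule (9) has two consequences for step $k$:

- **(F)** If $\alpha_i^-\le2l\kappa\le\alpha_i^+$ for some $l\ge1$, then $i$ is fast.
- **(S)** If $\alpha_i^+\le\kappa$, or if $\alpha_i^+\le(2l+1)\kappa\le\alpha_i^-$ for some $l\ge1$, then $i$ is slow.

For (S), note that a fast agent has $\alpha_i^+>(2l'-1)\kappa$ and $\alpha_i^-<(2l'+1)\kappa$ for some $l'\ge1$.

For a fixed level $l$, define the envelopes
$$
\underline s_b=\min_j\,(s_j+2l\kappa d_{bj}),\qquad \overline s_a=\max_j\,\big(s_j-(2l+1)\kappa d_{aj}\big).
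$$
Suppose that $j\ne b$ attains $\underline s_b(k+1)$. Comparing $j$ with its neighbor on a shortest path to $b$ gives $\alpha_j^+\ge2l\kappa$. Comparing it with all its neighbors gives $\alpha_j^-\le2l\kappa$. So $j$ is fast, and in all cases $\underline s_b(k+1)\ge\min\{s_b(k+1),\underline s_b(k)+F\}$. As $s_b$ is nondecreasing,
$$
\underline s_b(k+N)\ge\min\{s_b(k),\ \underline s_b(k)+NF\}. \tag{15}
$$
In the same way, a maximizer $j\ne a$ of $\overline s_a(k+1)$ satisfies (S). Hence
$$
\overline s_a(k+1)>s_a(k+1)\ \Longrightarrow\ \overline s_a(k+1)\le\overline s_a(k)+\delta. \tag{16}
$$

*Global bound.* By (S), $\max_is_i$ increases by at most $\delta$ per step. Apply (15) with $l=1$ and with $b$ a maximizer of $s(k)$. This gives
$$
\operatorname{osc}s(k+N)\le2\kappa D+\delta N+\max\{0,\ \operatorname{osc}s(k)-NF\}.
$$
For $N=H$, the right side is at most $\max\{G_0,\operatorname{osc}s(k)-2\kappa D\}$, since $F-\delta=\nu$. For $N\le H$, it is at most $G_0+\operatorname{osc}s(k)$. This proves (a). It also gives $\operatorname{osc}s\le2G_0\le G_1$ from time $H\lceil\operatorname{osc}s(0)/(2\kappa D)\rceil$ onward, which implies (14) for $l=1$.

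*From level $l$ to level $l+1$.* Suppose that (14) holds at level $l$ and time $k$. Put $N=\lceil G_l/F\rceil$ and fix $a$. We claim that $(\overline s_a-s_a)(k+N)\le\delta N$.

If $\overline s_a=s_a$ at some time in $[k,k+N]$, apply (16) from the last such time. Otherwise, (16) gives $\overline s_a(k+N)\le\overline s_a(k)+\delta N$. Let $b$ attain $\overline s_a(k)$. By (14), $\underline s_b(k)\ge s_b(k)-G_l$, so (15) gives $\underline s_b(k+N)\ge s_b(k)$. Consequently
$$
s_a(k+N)\ge s_b(k)-2l\kappa d_{ab}\ge\overline s_a(k),
$$
which proves the claim. Since $\delta N\le\sigma G_l+\delta=G_{l+1}$, (14) holds at level $l+1$ and time $k+N$. Induction on $l$ gives $k_1$.

*Small initial differences.* If $\operatorname{Lip}s(0)\le\kappa$, then (a) gives $\operatorname{osc}s\le3G_0\le G_1$ at all times. Moreover, $\overline s_a(0)=s_a(0)$ at every level. The first case above then also covers the times before $N$, so $k_1=0$. ∎

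**Lemma 4.** *There are constants $C_1,C_2\ge1$ and a time $k_*(T,D)$ with the following property. If a stage starts with $Z(0)\le W$, where $W\ge D$ and $T\ge C_2W$, then $\operatorname{osc}\omega(k)\le\delta$ and $Z(k)\le C_1W$ for all $k$. Moreover, $Z(k)\le C_1D$ for $k\ge k_*(T,D)$.*

*Proof.* By (10), there is a constant $C'$ with $G_1+2\kappa\sum_lR_l\le C'D$. Set
$$
C_1=1+C'+p2^{p+1}\mu,\qquad C_2=\max\{1,\ 2(c_pC_1+2^{p+1}\mu)/\nu\}.
$$
Suppose that $Z\le C_1W$ before time $k$. At those times, (12) and (13) give
$$
\operatorname{osc}\omega\le2\varepsilon_1+\frac{c_pC_1W+2^{p+1}\mu}{T}+\frac\nu2\le2\varepsilon_1+\nu=\delta .
$$
Lemma 3(a) and (12) then give $\operatorname{osc}z^{(p)}\le W+C'D$ through time $k$. By (7), for $r<p$,
$$
\operatorname{osc}z^{(r)}(k'+1)\le(1-T^{-1})\operatorname{osc}z^{(r)}(k')+T^{-1}\big(\operatorname{osc}z^{(r+1)}(k')+2^{p+1}\mu\big). \tag{17}
$$
Descending induction on $r$ yields $Z(k)\le W+C'D+p2^{p+1}\mu\le C_1W$. This closes the induction on $k$.

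Since $\operatorname{osc}s(0)\le T$, Lemma 3(b) gives $\operatorname{osc}z^{(p)}\le C'D$ after a time determined by $T$ and $D$. Each recursion (17) forgets its starting value, which is at most $C_1T$, at rate $1-T^{-1}$. After a further time determined by $T$, we thus have $Z\le C'D+p2^{p+1}\mu+1\le C_1D$. ∎

### B. Agreement analysis

The next lemma is the key step. It shows that neighbor differences of $z^{(p)}$ have bounded averages over windows of length $D$ or more.

**Lemma 5.** *Let $p\ge2$ and assume the hypotheses of Lemma 4. There is a time $k_2$ such that $\operatorname{Lip}z^{(p)}(k)\le CL^2$ for $k\ge k_2$, and*
$$
\Big|\sum_{k\in I}\big(z_j^{(p)}-z_i^{(p)}\big)(k)\Big|\le4\kappa|I|+CD \tag{18}
$$
*for every edge $(i,j)$ and every finite integer interval $I\subset[k_2,\infty)$. If $\operatorname{Lip}s(0)\le\kappa$, one may take $k_2=0$.*

*Proof.* Let $k\ge k_1$. By (14), a walk with $N$ edges has level-$l$ weight at most
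$$
G_l+(2l-1)\kappa N+\tfrac12\kappa N-(2l+1)\kappa N\le G_l-\kappa N .
$$
Thus neither the length restriction nor the truncation is active, and $E_i^l$ is the maximum over all walks from $i$. Prefixing the edge $(i,j)$ to an optimal walk from $j$ gives $E_i^l\ge\hat s_{ij}-(2l+1)\kappa+E_j^l$. Therefore
$$
\operatorname{Lip}(s+E^l)\le(2l+2)\kappa,\qquad 1\le l\le L. \tag{19}
$$
Also, $\operatorname{Lip}(s+E^{L+1})=\operatorname{Lip}s\le CL$ by (14) and (10). Taking differences gives $\operatorname{Lip}P^l\le Cl$.

Put $k_2=k_1+2\max_lT_l$. If $\operatorname{Lip}s(0)\le\kappa$, put $k_2=0$ instead; this is allowed because $k_1=0$ and $P^l$ vanishes at negative times. For $k\ge k_2$, (11) gives $\operatorname{Lip}h\le CL^2$, which proves the first assertion.

Since $\sum_lP^l=E^1$, we have the identity
$$
z^{(p)}(k)=(s+E^1)(k)-\sum_{l=1}^L\frac1{T_l}\sum_{a=T_l+1}^{2T_l}\big(P^l(k)-P^l(k-a)\big).
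$$
Take the difference across an edge and sum over $k\in I$. By (19), the first term contributes at most $4\kappa|I|$. For fixed $l$ and $a$, the remaining sum telescopes to at most $2a\le4T_l$ terms, each bounded by $Cl$. The total contribution of these terms is at most $C\sum_llT_l\le CD$, by (10). ∎

**Proposition 1.** *For a chain (4) with $\varepsilon_1<\mu$, Algorithm 1 ensures the following bounds for all sufficiently large $k$, in every execution:*
$$
\operatorname{osc}q^{(r)}\le CD^{p-r+1}\quad(r\le p),\qquad \operatorname{Lip}q^{(r)}\le CD^{p-r}\quad(r<p),
$$
*and $\operatorname{Lip}q^{(p)}\le C\log^2(D+1)$. For $p=1$, the last bound improves to $C\log(D+1)$. If $\operatorname{Lip}q^{(r)}(0)\le\eta_1$ for all $r$, the bounds hold for all $k\ge0$.*

*Proof.* We first check that Lemma 4 applies to the final stage.

- If $Y\le2\eta_1$, then $\operatorname{Lip}z^{(r)}(0)\le3\cdot2^{p-1}\eta_1\le\kappa$ for all $r$, so $Z(0)\le W_*$. This case includes the initial states in the last assertion.
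- Otherwise, the first stage of Step 4 starts with $Z\le W_0$ and $T\ge C_2W_0$. By induction, each finite stage ends with $Z\le C_1D$, so the next one starts with $Z\le W_*$.

In the final stage, $T=T_*\asymp D$ and $Z\le CD$. Inverting (6) gives the bounds on $\operatorname{osc}q^{(r)}$. For $p=1$ we have $q=s$, and (14) at level $L$ completes the proof.

Let $p\ge2$ and fix an edge. Let $g(k)$ be the difference of $z^{(p)}(k)$ across it for $k\ge k_2$, and let $g(k)=0$ for $k<k_2$. With $\lambda=1-T^{-1}$, summation by parts and (18) give
$$
\begin{aligned}
\Big|\frac1T\sum_{a\ge0}\lambda^ag(k-a)\Big|
&=\Big|\frac1{T^2}\sum_{N\ge0}\lambda^N\sum_{a=0}^Ng(k-a)\Big|\\
&\le\frac1{T^2}\sum_{N\ge0}\lambda^N\big(4\kappa(N+1)+CD\big)=4\kappa+\frac{CD}T .
\end{aligned}
$$
By (7), $\operatorname{Lip}z^{(p-1)}(k)\le C+\lambda^{k-k_2}\operatorname{Lip}z^{(p-1)}(k_2)$. The other recursions in (7) are averages, so eventually $\operatorname{Lip}z^{(r)}\le C$ for every $r<p$. When $Y\le2\eta_1$, this holds at all times, because $k_2=0$ and the initial values are at most $\kappa$.

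Finally, $T^{r-p}q^{(r)}$ is a fixed linear combination of $z^{(1)},\dots,z^{(r)}$. Together with $\operatorname{Lip}z^{(p)}\le CL^2$, this proves the bounds on $\operatorname{Lip}q^{(r)}$. ∎

**Theorem 1.** *Let $\rho(A)=1$. There is $\varepsilon_0>0$, depending only on $(A,B,\underline u)$, such that the following holds for all $\varepsilon\le\varepsilon_0$, all $\eta$ and all $\bar\tau$. On every connected undirected graph, Algorithm 1 satisfies the input constraints and, in every execution,*
$$
\limsup_{t\to\infty}\gamma(t)\le C\varphi_m(D),\qquad \limsup_{t\to\infty}\Gamma(t)\le CD^m .
$$
*If $\gamma(0)\le\eta$, both bounds hold for all $t\ge0$.*

*Proof.* Take $\varepsilon_0=\mu/(2C_0)$ in Lemma 2 and apply Proposition 1 to each chain. The result follows from (5), $p\le m$ and $\log^2(D+1)\le CD$. ∎

### C. Limits for all protocols

We use an elementary fact. For finitely many matrices $M_a$ with $n'$ rows, there are vectors $\xi_a$ with $\|\xi_a\|\le\varepsilon$ and
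$$
\Big\|\sum_aM_a\xi_a\Big\|\ge\frac{\varepsilon}{n'}\sum_a\|M_a\|. \tag{20}
$$
Indeed, choose the row index with the largest sum of row norms and align each $\xi_a$ with that row of $M_a$.

**Theorem 2.** *Fix any $\varepsilon>0$, any connected undirected graph, any protocol satisfying the input constraints, and any initial state. The following statements hold even with exact estimates and unit delays.*

*(a) If $\rho(A)=1$, some disturbance gives $\limsup\gamma(t)\ge c\varphi_m(D)$, and some disturbance gives $\limsup\Gamma(t)\ge cD^m$.*

*(b) If $\rho(A)>1$ and*
$$
\varepsilon\,\rho(A)^{\lfloor(D-1)/2\rfloor}>\frac{2\sqrt2\,\|B\|\bar u}{\rho(A)-1}, \tag{21}
$$
*then some disturbance acting only at $t=0$ gives $\gamma(t)\to\infty$.*

*Proof.* Choose $a,b$ with $d_{ab}=D$ and put $R=\lfloor(D-1)/2\rfloor$. The balls of radius $R$ about $a$ and $b$ are disjoint.

After any history up to time $t_0$, consider two continuations of length $R+1$. They apply the disturbances $\pm\xi(t)$ on the ball about $a$ and zero elsewhere. By Lemma 1, agents $a$ and $b$ use the same inputs in both. Hence one continuation has
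$$
\|(x_a-x_b)(t_0+R+1)\|\ge\Big\|\sum_{k=0}^RA^k\xi(t_0+R-k)\Big\|. \tag{22}
$$
The same reasoning applies to any linear functional of $x_a-x_b$.

*(a), polynomial bounds.* By (20) and (3), the right side of (22) can be made at least $cD^m$. Repeating the construction indefinitely gives $\limsup\Gamma\ge cD^m$, and hence $\limsup\gamma\ge cD^{m-1}$. It remains to treat $m=1$ and large $D$.

*(a), logarithmic bound.* Let $\psi^*A=\lambda\psi^*$ with $|\lambda|=\|\psi\|=1$, where $\psi$ is real if $\lambda$ is real. The variable $\zeta_i(t)=\operatorname{Re}(\lambda^{-t}\psi^*x_i(t))$ satisfies
$$
\zeta_i(t+1)=\zeta_i(t)+g_t^{\mathsf T}\big(Bu_i(t)+e_i(t)\big),\qquad g_t^{\mathsf T}=\operatorname{Re}(\lambda^{-t-1}\psi^*).
$$
There is $g_0>0$ with $g_0\le\|g_t\|\le1$ for all $t$, because the real and imaginary parts of $\psi$ are independent when $\lambda$ is not real. So the disturbance can contribute either of $\pm\varepsilon'$ per step, where $\varepsilon'=g_0\varepsilon$. The input contributes at most $U=\|B\|\bar u$ in absolute value.

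Fix an integer $N\ge\max\{2,2U/\varepsilon'\}$. The *slope* of an oriented shortest path is the difference of $\zeta$ between its ends divided by its length. Suppose that such a path has length $2N\Delta$, with $\Delta$ a positive integer, and has slope $\chi$ at time $t_0$. Mark points $a_0,\dots,a_N$ on it at spacing $2\Delta$. The balls of radius $\Delta-1$ about these points are disjoint.

Consider two continuations of length $\Delta$, in which the disturbance contributes $\pm(-1)^l\varepsilon'$ per step on the ball about $a_l$ and vanishes elsewhere. By Lemma 1, each $a_l$ uses the same inputs in both. The final slope of the $l$-th subpath is therefore $\chi_l\pm(-1)^l\varepsilon'$, where $\chi_l$ is the same in both continuations.

The input contributions telescope, so the mean of the $\chi_l$ is at least $\chi-U/N\ge\chi-\varepsilon'/2$. Thus, in one continuation, some subpath has slope at least $\chi+\varepsilon'/2$.

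Let $Q=\lfloor\log_N(D/2)\rfloor$. Start from a shortest path of length $2N^Q$, oriented so that its slope is nonnegative. After $Q$ rounds, a path of length two has slope at least $Q\varepsilon'/2$, so $\gamma\ge Q\varepsilon'/2$. Repeating this indefinitely completes (a).

*(b).* Take a unit left eigenvector $\psi$ whose eigenvalue has modulus $\rho(A)$, and a real unit vector $\xi$ with $|\psi^*\xi|\ge1/\sqrt2$. Apply $\pm\varepsilon\xi$ on the ball about $a$ at time zero only. For one sign, $|\psi^*(x_a-x_b)|\ge\varepsilon\rho(A)^R/\sqrt2$ at time $R+1$. By (21), this exceeds $2\|B\|\bar u/(\rho(A)-1)$. The excess is multiplied by at least $\rho(A)$ at every later step, whatever the inputs. ∎

**Corollary 1.** *Uniformly over connected undirected graphs,*
$$
\gamma^*(\mathcal G)\asymp\begin{cases}1,&\rho(A)<1,\\ \log(D+1),&\rho(A)=1,\ m=1,\ \varepsilon\le\varepsilon_0,\\ D^{m-1},&\rho(A)=1,\ m\ge2,\ \varepsilon\le\varepsilon_0.\end{cases}
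$$

*Proof.* If $\rho(A)<1$, zero inputs give the upper bound. At any step, one of two opposite disturbances at a single agent gives $\gamma\ge\varepsilon$. The other cases follow from Theorems 1 and 2. ∎

### D. Limits for linear protocols

Call a protocol *linear* if all inputs and messages are linear functions of the data received. The coefficients may depend on the agent, the time and the graph. A saturated linear law is not linear in this sense.

**Theorem 3.** *Let $\rho(A)=1$ and $\varepsilon>0$. There are $c,\theta>0$, independent of the graph, with the following property. Consider executions from the zero state with exact estimates and unit delays. If a linear protocol satisfies the input constraints in all these executions, then*
$$
\gamma_{\rm lin}:=\sup_e\ \limsup_{t\to\infty}\gamma(t)\ge cD^{m-1+\theta}.
$$

*Proof.* We may assume that $\gamma_{\rm lin}<\infty$.

*Step 1: response kernels.* Let $X_{ij}(k;t)$ and $U_{ij}(k;t)$ be the matrices that map $e_j(t)$ to $x_i(t+1+k)$ and $u_i(t+1+k)$. For each $t$, the dynamics and Lemma 1 give
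$$
\begin{gathered}
X_{ij}(0)=\mathbf 1_{i=j}I,\qquad X_{ij}(k+1)=AX_{ij}(k)+BU_{ij}(k),\\
\sum_jU_{ij}(k)=0,\qquad U_{ij}(k)=0\quad\text{if }d_{ij}>k+1 .
\end{gathered}\tag{23}
$$
For a block row, write $|U_i|=\sum_j\|U_{ij}\|$. Put $\Lambda_u=n_u\bar u/\varepsilon$ and $\Lambda=n\gamma_{\rm lin}/\varepsilon$. For every $S$, (20) gives $\sum_{k<S}|U_i(k;t-k)|\le\Lambda_u$ for $t\ge S-1$. For every edge $(i,j)$, it also gives
$$
\limsup_{t\to\infty}\sum_{k<S}|X_i(k;t-k)-X_j(k;t-k)|\le\Lambda .
$$
To see this, apply (20) on disjoint time windows along which the upper limit is approached. On each window, choose the overall sign so that the response to earlier windows does not reduce the norm.

For fixed $k$, the kernels are bounded uniformly in $t$. Along a common subsequence, their Cesàro means in $t$ therefore converge for every $k$. The limits satisfy (23) and, by convexity,
$$
\sum_{k\ge0}|U_i(k)|\le\Lambda_u,\qquad \sum_{k\ge0}|X_i(k)-X_j(k)|\le\Lambda d_{ij}. \tag{24}
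$$
The term $k=0$ shows that $\Lambda\ge2$.

*Step 2: each scale uses a fixed share of the input.* Let $d_{ab}=2r+1$ with $r\ge1$, and define
$$
M(k)=\sum_{j:\,d_{aj}\le r}(X_{aj}-X_{bj})(k),\qquad V(k)=\sum_{j:\,d_{aj}\le r}(U_{aj}-U_{bj})(k).
$$
By (23), $M(0)=I$, $M(k+1)=AM(k)+BV(k)$, and $V(k)=0$ for $k<r$.

Put $c_0=c_A/(2C_A\|B\|)$. If $\sum_{r\le k<S}\|V(k)\|\le c_0$, then (3) gives $\|M(k)\|\ge\frac12c_A(k+1)^{m-1}$ for $k<S$. Summing and using (24) yields $c_AS^m/(2m)\le3r\Lambda$.

Let $S(r)$ be the least positive integer that violates this last inequality. Then $S(r)\le(\Lambda'r)^{1/m}$, where $\Lambda'=6m2^m\Lambda/c_A\ge1$, and
$$
\sum_{r\le k<S(r)}\big(|U_a(k)|+|U_b(k)|\big)>c_0. \tag{25}
$$
In particular, $S(r)>r$.

*Step 3: only boundedly many scales fit.* Fix a shortest path of length $D$. For $r\le D/6$, it contains at least $(D+1)/2$ pairs at distance $2r+1$, and each vertex belongs to at most two of them. By (25), the mean of $\sum_{r\le k<S(r)}|U_i(k)|$ over its vertices exceeds $c_0/4$.

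Set $r_0=1$, and $r_{l+1}=S(r_l)$ as long as $r_l\le D/6$. The windows $[r_l,r_{l+1})$ are disjoint. By (24), some $l\le N:=\lceil4\Lambda_u/c_0\rceil$ therefore has $r_l>D/6$. On the other hand,
$$
r_l\le(\Lambda')^{\vartheta},\qquad \vartheta=\sum_{a=1}^Nm^{-a}.
$$
Hence $\Lambda'\ge(D/6)^{1/\vartheta}$. Since $N$ is finite and independent of the graph, $\theta=1/\vartheta-(m-1)$ is a positive constant. ∎

## VI. Examples

**Example 1: vehicle platoons.** Suppose that each agent is itself a chain (4) of length $m$, with $\mathcal U_i=[-\mu,\mu]$. Proposition 1 applies without the reduction. Together with Theorem 2, it gives $\gamma^*\asymp\varphi_m(D)$ for *every* $0<\varepsilon<\mu$.

This threshold is exact. If $\varepsilon\ge\mu$, the disturbance can cancel every input. Arbitrarily large initial differences in the last coordinate then persist, so $\gamma^*=\infty$.

For a bidirectional platoon of $N$ double integrators with $\varepsilon<\mu$, the optimal spacing error is therefore of order $N$, despite bounded accelerations, sensor errors and delays. Proposition 1 attains it with neighbor velocity errors $O(\log^2N)$.

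**Example 2: the agents of [1].** The first example of [1] has a primitive stochastic matrix $A$, so $m=1$. In the present model with small disturbances, its optimal radius has order $\log(D+1)$. Every linear protocol that respects the constraints has radius at least $cD^\theta$.

The second example has $\rho(A)=\sqrt{1.15}$, $\|B\|=1/\sqrt2$ and $\bar u=0.1$. For $\varepsilon=0.01$, condition (21) holds whenever $D\ge163$. On any such graph, and under any protocol that senses only relative states and satisfies the constraints, a single disturbance step can make these oscillators diverge from exact consensus.

## VII. Conclusion

For input-constrained linear agents with spectral radius one, relative sensing and small persistent disturbances, the order of the optimal agreement radius on an undirected graph is fixed by two numbers: the diameter and the largest Jordan block on the unit circle. Bounded delays and estimation errors affect only the constants. The optimal order requires nonlinear control, and exponentially unstable agents cannot be held together on large-diameter networks.

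The constants and the settling time have not been optimized. Directed graphs, messages of bounded size and operation without a common clock are not covered here.
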